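# Uniform-in-Bandwidth Functional Limit Laws for Multivariate Empirical Processes of Dependent Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend the uniform-in-bandwidth functional limit law for increments of the multivariate empirical process from independent samples to stationary, absolutely regular sequences with bounded conditional densities. As under independence, the marginal density is continuous and positive on the region considered, and the bandwidths fill an interval $[a_n,b_n]$ with $na_n/\log n\to\infty$ and $b_n\to0$. For every mixing rate, we find the necessary and sufficient condition for the law to hold in probability for all sequences of this class. The condition restricts only $b_n$. It is void for summable rates, and reads $b_n=o((n^{-1}\log n)^{(1-r)/(1+r)})$ for the rate $k^{-r}$, $0<r<1$. Under a somewhat stronger condition, the law holds almost surely. An application to kernel density estimation is included.

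**Keywords** Functional limit laws · Absolute regularity · Martingales · Kernel density estimation

**AMS Subject Classification** Primary 60F15, 60F17; Secondary 60G10, 62G07

## 1 Introduction and Motivation

Deheuvels [4, Theorem 12.2.1] showed that the normalized increments of the empirical process of an independent sample in $\mathbb R^d$ converge, as a set, to the Strassen ball, uniformly in the bandwidth. Our main result, Theorem 2.1, removes the independence assumption and determines what this costs in terms of bandwidths. We begin with its statistical consequence, Theorem 1.1.

Let $\mathbf I\subset\mathbb R^d$ be a compact rectangle with nonempty interior, and let $\mathbf J\supset\mathbf I$ be bounded and open. Let $F$ be a probability law having on $\mathbf J$ a density $f$ which is uniformly continuous and bounded away from $0$. For a density which is continuous and positive near $\mathbf I$, this is only a matter of choosing $\mathbf J$. We write $|B|$ for Lebesgue measure, and $L(a):=\log(e\vee a^{-1})$.

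Let $(X_i)$ be random vectors in $\mathbb R^d$, adapted to a filtration $(\mathcal G_i)_{i\in\mathbb Z}$. We impose two conditions on their conditional laws.

- **(A.1)** There exist an integer $q\ge1$ and $C_0<\infty$ such that $\mathbb P(X_i\in B\mid\mathcal G_{i-q})\le C_0|B|$ a.s., for all $i$ and all Borel $B\subset\mathbf J$.
- **(A.2)** There exists a nondecreasing $\eta$, with $\eta(0+)=0$, such that $\mathbb P(X_i\in Q\mid\mathcal G_{i-1})\le\eta(|Q|)$ a.s., for all $i$ and all cubes $Q\subset\mathbf J$.

Both hold, with $q=1$, if $X_i$ has a uniformly bounded density given the past. Examples are Markov chains with bounded transition densities, and nonlinear autoregressions with additive innovations of bounded density. Both hold, with $q=d$, for the lag vectors $(Y_{i-d+1},\dots,Y_i)$ of a real sequence with bounded conditional densities.

For a stationary sequence $(X_i)_{i\in\mathbb Z}$, we take $\mathcal G_i=\sigma(X_j:j\le i)$ unless otherwise stated. Its coefficients of absolute regularity are
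$$\beta(k):=\mathbb E\sup_{\Gamma}\big|\mathbb P((X_j)_{j\ge k}\in\Gamma\mid\mathcal G_0)-\mathbb P((X_j)_{j\ge k}\in\Gamma)\big|.$$
A *mixing rate* is a sequence $1=\beta_0\ge\beta_1\ge\cdots$ tending to $0$. Denote by $\mathcal M(F,\boldsymbol\beta)$ the class of stationary sequences with marginal law $F$ which fulfill (A.1), (A.2) and $\beta(k)\le\beta_k$ for all $k\ge1$.

Throughout, $\mathcal H_n:=[a_n,b_n]$, where
$$0<a_n\le b_n,\qquad na_n/\log n\to\infty,\qquad b_n\to0.\tag{1.1}$$
The effect of dependence is measured by
$$\gamma_n:=b_n\sum_{k=0}^{T_n}\beta_k,\qquad\text{where}\quad T_n:=\max\{k\ge0:\ n\beta_k\ge kL(b_n)\}.\tag{1.2}$$

Let $\mathcal K$ be a family of kernels which vanish outside a fixed cube $(-\Lambda,\Lambda)^d$, and are given inside it by $\mathbf K(t)=\nu_{\mathbf K}\{s:s>t\}$. Here the inequality is strict in each coordinate, and the $\nu_{\mathbf K}$ are signed measures on this cube with uniformly bounded total variation. This covers the kernels of bounded Hardy–Krause variation used in [4]. Set
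$$f_{n;h;\mathbf K}(x):=(nh)^{-1}\sum_{i=1}^n\mathbf K\big(h^{-1/d}(X_i-x)\big).$$

**Theorem 1.1** *Let $(X_i)\in\mathcal M(F,\boldsymbol\beta)$, and assume (1.1) and $\gamma_n\to0$. Then, in probability,*
$$\sup_{\mathbf K\in\mathcal K}\sup_{h\in\mathcal H_n}\left|\Big\{\frac{nh}{2L(h)}\Big\}^{1/2}\sup_{x\in\mathbf I}\pm\big\{f_{n;h;\mathbf K}(x)-\mathbb Ef_{n;h;\mathbf K}(x)\big\}-\Big\{\sup_{\mathbf I}f\int\mathbf K^2\Big\}^{1/2}\right|\to0.$$
*The convergence is almost sure if $\log(1/\gamma_n)/\log\log n\to\infty$.*

*Remark 1.1*

1°) For independent samples, the functional law behind Theorem 1.1 is due to Deheuvels and Mason [5] for $d=1$, and to Mason [10] for $d\ge1$. Varron [12] made it uniform in the bandwidth, almost surely, under the Csörgő–Révész–Stute conditions. Deheuvels and Ouadah [6], for $d=1$, and Deheuvels [4] obtained it in probability under (1.1) alone.

2°) Under dependence, the closest work known to us is the following.

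- Neumann [11] couples a geometrically absolutely regular sequence, under conditions on its conditional densities, with an independent sample. The error on a rectangle $R$ is $O((\sqrt n|R|+1)\log n)$. For those sequences, this transfers the law of [4] when $b_n(\log n)^2\to0$.
- Liu and Wu [9] obtain Gumbel limits for kernel estimators of real causal processes, along one bandwidth sequence.
- Wu [13] bounds the oscillation modulus of the empirical process of a causal sequence. In his Section 4 he asks whether exact and functional limit laws hold. Example 2.1 answers the question on functional laws under his hypotheses.

For bounds without exact constants, see also [1, 15].

The functional laws are stated in Sect. 2, where Theorem 1.1 is deduced from them. They are proved in Sect. 3, without using the independent case.

## 2 Functional Limit Laws

### 2.1 Main Result

Let $\|\cdot\|$ be the sup-norm on $[0,1]^d$, and let $\Delta$ be the associated Hausdorff distance between sets of bounded functions. For $g(u)=\int_{(0,u]}\dot g$, set $|g|_{\mathbb H}:=\|\dot g\|_{L^2}$, so that $\|g\|\le|g|_{\mathbb H}$. The Strassen ball is $\mathbb S_d:=\{g:|g|_{\mathbb H}\le1\}$.

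Set $\Pi_n(B):=\#\{1\le i\le n:X_i\in B\}$, and
$$\xi_{n;a;x}(u):=\frac{(\Pi_n-nF)\big((x,x+a^{1/d}u]\big)}{\sqrt{2naf(x)L(a)}},\quad u\in[0,1]^d,\qquad\mathcal F_{n;a}:=\{\xi_{n;a;x}:x\in\mathbf I\}.$$
Increments are thus masses of half-open rectangles, as in [4, (12.70)]. The limit law in question is
$$\sup_{a\in\mathcal H_n}\Delta(\mathcal F_{n;a},\mathbb S_d)\to0.\tag{2.1}$$

**Theorem 2.1** *Let $\boldsymbol\beta$ be a mixing rate, and assume (1.1).*

*(i) If $\gamma_n\to0$, then (2.1) holds in probability for every sequence in $\mathcal M(F,\boldsymbol\beta)$.*

*(ii) If $\log(1/\gamma_n)/\log\log n\to\infty$, then (2.1) holds almost surely for every such sequence.*

*(iii) If $\gamma_n\not\to0$, there exist a sequence in $\mathcal M(F,\boldsymbol\beta)$, with $q=1$, and an $\varepsilon>0$, such that $\limsup_n\mathbb P\big(\Delta(\mathcal F_{n;b_n},\mathbb S_d)\ge\varepsilon\big)>0$.*

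*Remark 2.1*

1°) If $\beta_k=0$ for $k\ge1$, then $\gamma_n=b_n$, and (i) is Theorem 12.2.1 of [4]. More generally, (1.2) gives the following.

| Mixing rate | $\gamma_n\to0$ if and only if |
|---|---|
| $\sum\beta_k<\infty$ | $b_n\to0$ |
| $\beta_k\asymp k^{-1}$ | $b_n\log n\to0$ |
| $\beta_k\asymp k^{-r}$, $0<r<1$ | $b_n=o\big((n^{-1}\log n)^{(1-r)/(1+r)}\big)$ |

2°) Summability of $\boldsymbol\beta$ is exactly the condition for the theorem of [4] to extend unchanged to $\mathcal M(F,\boldsymbol\beta)$. Indeed, if $\sum\beta_k=\infty$, then $1/b_n:=\sum_k\beta_k1\{n\beta_k\ge k\log n\}$ defines bandwidths $a_n=b_n$ which fulfill (1.1), with $\gamma_n\ge1$ ultimately.

3°) Every mixing rate, however slow, leaves a nonempty range of bandwidths. For $b_n\le n^{-1/2}$, we have $T_n=o(n/\log n)$ uniformly. Hence $\gamma_n\to0$ if $nb_n/\log n\to\infty$ slowly enough.

4°) The necessity in (iii) concerns the class, and a particular sequence may behave better. We do not claim that (A.1), (A.2) or the condition in (ii) are necessary.

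### 2.2 A Limit Law for Adapted Sequences

Parts (i) and (ii) will be derived from a result which assumes neither stationarity nor mixing. As in Wu and Mielniczuk [14] and Wu [13], we compare $\Pi_n$ with a compensator. Set
$$A_n(B):=\sum_{i=1}^n\mathbb P(X_i\in B\mid\mathcal G_{i-q}),\qquad D_n:=\sup_{a\in\mathcal H_n}\sup_R\frac{|A_n(R)-nF(R)|}{\sqrt{naL(a)}},$$
where $R$ runs over the half-open rectangles in $\mathbf J$ with sides at most $a^{1/d}$.

**Theorem 2.2** *Let $(X_i)$ be an adapted sequence fulfilling (A.1) and (A.2), and assume (1.1). If $D_n\to0$ in probability, then (2.1) holds in probability. If $D_n\to0$ almost surely and $\log(1/b_n)/\log\log n\to\infty$, then (2.1) holds almost surely.*

*Example 2.1* Let $q=1$, and let $f_i$ be the density of $X_i$ given $\mathcal G_{i-1}$. With $G_n:=\sum_{i=1}^n(f_i-f)$, we have
$$D_n\le\{b_n/(nL(b_n))\}^{1/2}\sup_{\mathbf J}|G_n|.$$
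Wu [13] considers real sequences $X_i=g(\dots,e_{i-1},e_i)$, where the $e_i$ are iid and generate the filtration. He assumes that $f,f'\in L^2$, that the $f_i$ are uniformly bounded, and that
$$\sum_{k\ge1}\Big\{\int(1+t^2)\,\mathbb E|\varphi_k(t)-\varphi_k^*(t)|^2dt\Big\}^{1/2}<\infty.$$
Here $\varphi_k$ is the characteristic function of $X_k$ given $\mathcal G_0$, and $\varphi_k^*$ is obtained from it by resampling $e_0$. His Lemma 3.2 states that $\sup|G_n|=o(\sqrt{n\log n}\log\log n)$ a.s. Therefore (2.1) holds almost surely, on every nondegenerate compact interval where $f>0$, under (1.1) and $\log(1/b_n)/\log\log n\to\infty$.

### 2.3 Proof of Theorem 1.1

We show in Sect. 3.5 that $D_n\to0$ in the required mode. By cutting rectangles into boundedly many pieces, this remains true for the range $(2\Lambda)^d\mathcal H_n$. Theorem 2.2 therefore applies to that range, on any compact rectangle in $\mathbf J$ with nonempty interior.

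Set $a=(2\Lambda)^dh$, $x'=x-\Lambda h^{1/d}\mathbf 1$ and $u(s)=(s+\Lambda\mathbf 1)/(2\Lambda)$. Let $\Theta_{\mathbf K}(g):=\int g(u(s)-)\,\nu_{\mathbf K}(ds)$, the left limit being taken in all coordinates. By Fubini's theorem,
$$\Big\{\frac{nh}{2L(h)}\Big\}^{1/2}\big\{f_{n;h;\mathbf K}(x)-\mathbb Ef_{n;h;\mathbf K}(x)\big\}=\Big\{(2\Lambda)^df(x')\frac{L(a)}{L(h)}\Big\}^{1/2}\Theta_{\mathbf K}(\xi_{n;a;x'}).$$
The $\Theta_{\mathbf K}$ are uniformly Lipschitz for $\|\cdot\|$, and $L(a)/L(h)\to1$ uniformly. For $g\in\mathbb S_d$, we have $\Theta_{\mathbf K}(g)=\int\dot g(u)\mathbf K(2\Lambda u-\Lambda\mathbf 1)du$. Hence $\sup_{\mathbb S_d}\pm\Theta_{\mathbf K}=(2\Lambda)^{-d/2}\|\mathbf K\|_{L^2}$.

The upper bound now follows from (2.1) on an arbitrarily small enlargement of $\mathbf I$. The lower bound follows from (2.1) on a cube interior to $\mathbf I$, on which $f$ is arbitrarily close to $\sup_{\mathbf I}f$. □

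## 3 Proofs of Theorems 2.1 and 2.2

All measures are restricted to $\mathbf J$. Unless otherwise stated, $C$ and $c$ denote positive constants depending only on $d,\mathbf J,f,q,C_0$.

### 3.1 A Bound for Oscillations

The following is a consequence of Theorem 1.6 in Freedman [8].

**Fact 3.1** *Let $(M_t)_{t\le n}$ be a martingale with $M_0=0$, increments bounded in absolute value by $b$, and predictable quadratic variation $\langle M\rangle$. For $w,y>0$,*
$$\mathbb P\Big(\max_t|M_t|>\sqrt{2wy}+2by,\ \langle M\rangle_n\le w\Big)\le2e^{-y}.$$

Call $v$ *dyadic* if $v=2^{-jd}$ for an integer $j\ge0$. For such a $v$, set
$$L=L(v),\qquad s=s_n(v):=\sqrt{nvL},\qquad\kappa=\kappa_n(v):=\sqrt{L/(nv)},$$
so that $L=\kappa s$ and $s=\kappa nv$. A *cell of level $k$* is a half-open cube of the grid $2^{-k}v^{1/d}\mathbb Z^d$. Let $\mathcal R(v)$ be the class of half-open rectangles with sides at most $2v^{1/d}$. For $R\in\mathcal R(v)$, let $R^{[k]}$ be the union of the cells of level $k$ contained in $R$, and $R^{[k]+}$ the union of those meeting $R$. Then
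$$|R^{[k]+}\setminus R^{[k]}|\le C2^{-k}v.\tag{3.1}$$

**Lemma 3.1** *Let $\kappa\le\frac12$ and $\sigma,\tau\ge0$, and let $\Omega_0$ be an event. Let $(\mu_t)$ be a finite family of random signed measures with $\mu_t(B)\ge-C_1n|B|$ for all $B$. Assume that, whenever $|B|\le3^dv$ and $y\ge1$,*
$$\mathbb P\Big(\Omega_0,\ \max_t|\mu_t(B)|>\sigma\sqrt{n|B|y}+C_1(1+\tau|B|)y\Big)\le C_1e^{-y}.$$
*Then, on $\Omega_0$ and outside an event of probability at most $Cv$, we have*
$$|\mu_t(R)|\le C(\sigma+\sqrt\kappa+\tau v\kappa)s,\qquad|\mu_t(R\setminus R^{[m]})|\le C(\sigma2^{-m/4}+\sqrt\kappa+\tau v\kappa)s$$
*for all $t$, all $R\in\mathcal R(v)$ and all $m\ge0$ with $2^m\le\kappa^{-2}$. Here $C$ may also depend on $C_1$.*

*Proof* Consider the sets $R'\setminus R''$, where $R'$ and $R''$ are rectangles made of cells of level $k$, possibly empty, lying in a common cube of side $3v^{1/d}$ which meets $\mathbf J$ and is made of cells of level $0$. There are at most $Cv^{-1}2^{4dk}$ such sets. Apply the hypothesis to all of them, for all $k\ge0$, with $y=2L+4dk$. The exceptional probabilities add up to at most $Cv$.

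Outside the exceptional event, (3.1) shows that
$$|\mu_t(B)|\le C\sigma\sqrt{2^{-k}(k+1)}\,s+C(1+\tau v2^{-k})(k+1)L\tag{3.2}$$
for $B=R^{[k]}\setminus R^{[k-1]}$, where $R^{[-1]}:=\emptyset$, and for $B=R^{[k]+}\setminus R^{[k]}$.

Let $k_0:=\lceil\log_2\kappa^{-2}\rceil$ and $B_0:=R^{[k_0]+}\setminus R^{[k_0]}$. Then $n|B_0|\le CL$, and the lower bound on $\mu_t$ gives
$$-C_1n|B_0|\le\mu_t(R\setminus R^{[k_0]})\le\mu_t(B_0)+C_1n|B_0|.$$
We conclude by summing (3.2) over $0\le k\le k_0$, or over $m<k\le k_0$, and using $(k_0+1)^2L\le C\sqrt\kappa\,s$. □

### 3.2 Outer Bounds

In this section and the next, $(X_i)$ is any adapted sequence. Set
$$p_i(B):=\mathbb P(X_i\in B\mid\mathcal G_{i-1}),\qquad A_t^*:=\sum_{i=1}^tp_i.$$
Fix $N\ge1$, and numbers $\delta,V,L$ with $1\le L\le\delta V$. A *group* is a family of disjoint Borel sets $B_1,\dots,B_N$ such that $p_i(B_l)\le\delta$ a.s. for all $i,l$. It is *regular* on the event $\{\max_l|A_n^*(B_l)-V|\le\delta V\}$. We attach to it the vector
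$$Z:=(2VL)^{-1/2}\big((\Pi_n-A_n^*)(B_l)\big)_{l\le N}\in\mathbb R^N.$$

For $y\in\mathbb R^N$ with $|y|\le2$, set $\lambda:=\sqrt{2L/V}\,y$ and $\phi_y:=\sum_l\lambda_l1_{B_l}$. For small $\delta$, with constants depending only on $N$,
$$\begin{aligned}\psi_i(y)&:=\log\mathbb E(e^{\phi_y(X_i)}\mid\mathcal G_{i-1})=\log\Big(1+\sum_l(e^{\lambda_l}-1)p_i(B_l)\Big)\\&=\sum_l\Big(\lambda_l+\tfrac12\lambda_l^2+O(\sqrt\delta\,L/V)\Big)p_i(B_l).\end{aligned}\tag{3.3}$$
The indicator $\chi_i:=1\{\max_lA_i^*(B_l)\le(1+\delta)V\}$ is $\mathcal G_{i-1}$-measurable, and $\sum_i\chi_ip_i(B_l)\le(1+\delta)V$. Thus
$$\mathcal E_t(y):=\exp\sum_{i=1}^t\chi_i\{\phi_y(X_i)-\psi_i(y)\}$$
is a positive martingale with mean $1$. If the group is regular, then $\chi_i=1$ for $i\le n$, and (3.3) gives
$$\log\mathcal E_n(y)=L\{2\langle y,Z\rangle-|y|^2+O(\sqrt\delta)\}.\tag{3.4}$$
For $|y|\le1$ and $1<p\le2$, write $\mathcal E_n(y)^p=\mathcal E_n(py)\exp\sum_i\chi_i\{\psi_i(py)-p\psi_i(y)\}$. By (3.3),
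$$\mathbb E\,\mathcal E_n(y)^p\le\exp\big(L\{p(p-1)|y|^2+O(\sqrt\delta)\}\big).\tag{3.5}$$

**Lemma 3.2** *Given $N$ and $0<\varepsilon<1$, there exists $C'$ such that, for all sufficiently small $\delta$,*
$$\mathbb P(\text{the group is regular and }|Z|>1+\varepsilon)\le C'e^{-(1+\varepsilon/2)L}.$$

*Proof* Choose finitely many unit vectors $y$ such that $|Z|>1+\varepsilon$ implies $\langle y,Z\rangle>1+\varepsilon/2$ for one of them. For this $y$, (3.4) gives $\mathcal E_n(y)\ge e^{(1+\varepsilon/2)L}$. Apply Markov's inequality. □

### 3.3 Inner Bounds

For independent samples, inner bounds rest on the near independence of counts in disjoint windows. We use only the fact that one observation cannot fall in two of them. The $L^p$ argument below is borrowed from the theory of additive martingales of branching random walks (see Biggins [2]).

**Proposition 3.1** *Given $N$, $0<\varepsilon<1$ and $z\in\mathbb R^N$ with $|z|<1$, there exist $C',c'>0$ such that the following holds for all sufficiently small $\delta$. Consider $K\ge e^{(1-\delta)L}$ groups with the same $V$ and $L$, all $KN$ sets being disjoint, and let $Z_1,\dots,Z_K$ be their vectors. Then*
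$$\mathbb P\Big(\text{all groups are regular and }\min_k|Z_k-z|\ge\varepsilon\Big)\le C'e^{-c'L}.$$

*Proof* A superscript $k$ refers to the $k$-th group. Consider the martingales $W_t(y):=K^{-1}\sum_k\mathcal E^k_t(y)$, which have mean $1$.

We first show that $W_n(z)$ is rarely small. Up to a $\mathcal G_{t-1}$-measurable term, $W_t(z)-W_{t-1}(z)$ equals
$$K^{-1}\sum_k\mathcal E_{t-1}^k(z)\,\chi_t^k\,e^{-\psi_t^k(z)}\big(e^{\phi_z^k(X_t)}-1\big).$$
At most one term of this sum is nonzero. Bounding conditional variances by conditional second moments, we obtain
$$\langle W(z)\rangle_n\le\frac{C'L}{K^2V}\sum_k\sum_{t\le n}\mathcal E_{t-1}^k(z)^2\chi_t^k\sum_lp_t(B_l^k)\le\frac{C'L}{K^2}\sum_k\max_{t\le n}\mathcal E_t^k(z)^2.$$
Fix $p\in(1,2)$ with $p|z|^2<1$, and set $c_1:=(p-1)(1-p|z|^2)$. The subadditivity of $x\mapsto x^{p/2}$, Doob's inequality and (3.5) give, for small $\delta$,
$$\mathbb E\langle W(z)\rangle_n^{p/2}\le C'LK^{1-p}e^{L\{p(p-1)|z|^2+O(\sqrt\delta)\}}\le C'Le^{-c_1L/2}.$$
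Let $\theta:=e^{-c_1L/4}$. Stopping $W(z)$ before its bracket exceeds $\theta$, and using Chebyshev's inequality, we get
$$\mathbb P\big(W_n(z)<\tfrac12\big)\le4\theta+\mathbb P(\langle W(z)\rangle_n>\theta)\le C'Le^{-c_1L/4}.\tag{3.6}$$

Now suppose that the event in the statement occurs. Set $\varepsilon':=\varepsilon/\sqrt N$, and let $\mathbf e$ run over the $2N$ signed coordinate vectors. For each $k$, some $\mathbf e$ satisfies $\langle\mathbf e,Z_k-z\rangle\ge\varepsilon'$. For this $\mathbf e$, (3.4) gives
$$\log\frac{\mathcal E_n^k(z+\varepsilon'\mathbf e)}{\mathcal E_n^k(z)}=L\{2\varepsilon'\langle\mathbf e,Z_k-z\rangle-\varepsilon'^2+O(\sqrt\delta)\}\ge\tfrac12\varepsilon'^2L.$$
Hence $W_n(z)\le e^{-\varepsilon'^2L/2}\sum_{\mathbf e}W_n(z+\varepsilon'\mathbf e)$ on this event. The right side has expectation $2Ne^{-\varepsilon'^2L/2}$. Markov's inequality and (3.6) complete the proof. □

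### 3.4 Proof of Theorem 2.2

Fix $0<\varepsilon<\frac12$. Choose $m$ with $2^{-m/4}\le\varepsilon$, and set $N:=2^{(m+1)d}$. Let $\mathcal Z$ be a finite subset of the open unit ball of $\mathbb R^N$ which is an $\varepsilon$-net of the closed ball. Choose $\delta\le\varepsilon$ suitable for Lemma 3.2, and for Proposition 3.1 with every $z\in\mathcal Z$. Choose a closed cube $\mathbf I_0\subset\mathbf I$ and $f_0>0$ with $|f/f_0-1|\le\delta/2$ on $\mathbf I_0$. Below, $C'$ and $c'$ may depend on these choices, but $C$ and the constants in $O(\varepsilon)$ do not.

Let $n_k:=\lfloor\exp\sqrt k\rfloor$, so that $n_{k+1}/n_k\to1$. For $n_k\le n<n_{k+1}$, write $n':=n_k$. To each $a\in\mathcal H_n$ associate the dyadic $v$ with $v\le a<2^dv$, and let $\mathcal D_n$ be the set of these $v$. In this proof, $L=L(v)$, $s=s_{n'}(v)$ and $\kappa=\kappa_{n'}(v)$. By (1.1), $\kappa\to0$ uniformly over $\mathcal D_n$.

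Cells are now of level $m$, with volume $w=2^{-md}v$. Each cube of side $2v^{1/d}$ in $\mathbf J$ which is made of cells defines a group of $N$ cells, in lexicographic order, considered at time $n'$. We use two families of groups.

- The *outer groups* are all such cubes, with $V=n'wf(x_0)$, where $x_0$ is the center of the cube. There are at most $C'/v$ of them.
- The *inner groups* are the cubes of the grid $2v^{1/d}\mathbb Z^d$ contained in $\mathbf I_0$, with $V=n'wf_0$. They are disjoint, and there are at least $c'/v\ge e^{(1-\delta)L}$ of them for large $n$.

The requirements $p_i(B)\le\delta$ and $L\le\delta V$ hold for large $n$, by (A.2) and $\kappa\to0$.

**Step 1. Exceptional events.** For large $n$ and $v\in\mathcal D_n$, the following statements hold outside an event of probability at most $C'v^{c'}$, which depends only on $k$ and $v$.

(a) $|(\Pi_{n'}-A_{n'})(R\setminus R^{[m]})|\le C\varepsilon s$ for all $R\in\mathcal R(v)$.

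(b) $|(\Pi_t-A_t)(R)-(\Pi_{n'}-A_{n'})(R)|\le\varepsilon s$ for all $R\in\mathcal R(v)$ and $n_k\le t<n_{k+1}$.

(c) $|A^*_{n'}(B)-A_{n'}(B)|\le\varepsilon s/N$ for all cells $B\subset\mathbf J$.

(d) Every regular outer group has $|Z|\le1+\varepsilon$.

(e) If all inner groups are regular, every point of the unit ball of $\mathbb R^N$ is within $2\varepsilon$ of one of their vectors.

To see this, split the indices $i$ into residue classes modulo $q$. Then $(\Pi_t-A_t)(B)$ is a sum of $q$ martingales. Their increments are bounded by $1$, and have conditional variances at most $C_0|B|$. By Fact 3.1, Lemma 3.1 applies with $\tau=0$. It gives (a) with $\sigma=C$, and (b) with $\sigma=C(n_{k+1}/n_k-1)^{1/2}$.

Likewise, $(A_t^*-A_t)(B)$ is a sum of $q$ martingales, with increments $p_i(B)-\mathbb E(p_i(B)\mid\mathcal G_{i-q})$. For a cell $B$, their conditional variances are at most $C_0\eta(v)v$. Fact 3.1, with $y=2L$, yields the bound $C(\sqrt{\eta(v)}+\kappa)s$ for all cells, outside probability $C'v$. This proves (c). Finally, (d) follows from Lemma 3.2, and (e) from Proposition 3.1.

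**Step 2. Approximation.** Assume (a)–(e) and $D_n\le\varepsilon$, with $n$ large. For each cell $B\subset\mathbf J$,
$$|A_{n'}^*(B)-n'F(B)|\le C\varepsilon s+C(n-n')w=o(n'w).$$
All groups of both families are therefore regular.

Fix $a\in\mathcal H_n$ and $x\in\mathbf I$. Set $R_u:=(x,x+a^{1/d}u]$ and $Q:=R_{\mathbf 1}$. Consider a group $(B_l)$ of either family which covers $Q^{[m]}$ and has $|Z|\le3$. By $D_n\le\varepsilon$, (b), (a) and (c), in this order,
$$(\Pi_n-nF)(R_u)=(\Pi_{n'}-A_{n'}^*)(R_u^{[m]})+O(\varepsilon s).$$
Since $V=(1+O(\varepsilon))nwf(x)$ and $L(a)/L\to1$, we get, uniformly in $u$,
$$\xi_{n;a;x}(u)=(1+O(\varepsilon))\sqrt{w/a}\sum_{B_l\subset R_u}Z_l+O(\varepsilon).\tag{3.7}$$

For $z\in\mathbb R^N$, set $g_z(u):=(wa)^{-1/2}\sum_{B_l\subset Q}z_l|B_l\cap R_u|$. The map $z\mapsto g_z$ is linear, and $|g_z|_{\mathbb H}\le|z|$. Write $\widetilde B:=a^{-1/d}(B-x)$. By (3.1) and the Schwarz inequality, each $g$ with $|g|_{\mathbb H}<\infty$ satisfies
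$$\Big|g(u)-\sum_{B_l\subset R_u}\int_{\widetilde B_l}\dot g\Big|\le C\varepsilon|g|_{\mathbb H}.\tag{3.8}$$
For $g=g_Z$, these integrals equal $\sqrt{w/a}\,Z_l$. Thus (3.7) and (3.8) give
$$\|\xi_{n;a;x}-g_Z\|\le C\varepsilon.\tag{3.9}$$
For every $x\in\mathbf I$, some outer group covers $Q^{[m]}$. By (d) and (3.9), each element of $\mathcal F_{n;a}$ is within $C\varepsilon$ of $\mathbb S_d$.

Conversely, let $g\in\mathbb S_d$, and let $x$ be the lower corner of an inner group. Set $z_l:=\sqrt{a/w}\int_{\widetilde B_l}\dot g$ if $B_l\subset Q$, and $z_l:=0$ otherwise. Then $|z|\le1$, and $\|g-g_z\|\le C\varepsilon$ by (3.8). Neither $z$ nor $g_z$ depends on the inner group chosen. By (e), we may choose it with $|Z-z|\le2\varepsilon$, and (3.9) then gives $\|\xi_{n;a;x}-g\|\le C\varepsilon$. Hence $\Delta(\mathcal F_{n;a},\mathbb S_d)\le C\varepsilon$.

**Step 3. Conclusion.** The exceptional events of Step 1, for $v\in\mathcal D_n$, have total probability at most $C'b_n^{c'}\to0$. This proves the first assertion.

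Their union over $n_k\le n<n_{k+1}$ has probability at most $C'\max_{n_k\le n<n_{k+1}}b_n^{c'}$. This is $O(k^{-2})$ when $\log(1/b_n)/\log\log n\to\infty$. The Borel–Cantelli lemma gives the second assertion. □

### 3.5 A Bound for the Compensator

Let $(X_i)\in\mathcal M(F,\boldsymbol\beta)$. Denote by $\omega_{i,\ell}$ the total variation distance between the law of $(X_j)_{j\ge i+\ell}$ given $\mathcal G_i$ and its unconditional law. Thus $\mathbb E\omega_{i,\ell}=\beta(\ell)\le\beta_\ell$. The bound in the next lemma is random, but it does not depend on the set $B$.

**Lemma 3.3** *Let $\ell\ge q$, and let $E$ be a set of at most $\ell$ integers, all at least $i+\ell$. For $B\subset\mathbf J$ with $|B|\le3^dv$,*
$$\Big|\sum_{t\in E}\{\mathbb P(X_t\in B\mid\mathcal G_i)-F(B)\}\Big|\le Ch_{i,\ell},\qquad h_{i,\ell}:=\omega_{i,\ell}\,v\ell+\omega_{i,\ell}^{3/4}(v\ell)^{1/4}e^{-cv\ell}.$$

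*Proof* Set $S:=\sum_{t\in E}1_B(X_t)$, $y:=v\ell$ and $\omega:=\omega_{i,\ell}$. Successive conditioning along each residue class modulo $q$, followed by Jensen's inequality, gives $\mathbb E(e^{S/q}\mid\mathcal G_i)\le e^{C_2y}$ for a constant $C_2$. For integers $r\ge1$, both $\mathbb P(S\ge r\mid\mathcal G_i)$ and $\mathbb P(S\ge r)$ are therefore at most
$$(e^{C_2y}-1)/(e^{r/q}-1)\le Cy\,e^{C_2y-r/q}.$$
They also differ by at most $\omega$. Summing over $r$, we obtain
$$|\mathbb E(S\mid\mathcal G_i)-\mathbb ES|\le2qC_2y\,\omega+\sum_{r>2qC_2y}\omega^{3/4}\big(Cye^{-r/(2q)}\big)^{1/4},$$
which is the assertion. □

**Proposition 3.2** *Let $\gamma_n\le1$ and $b_n\ge1/n$. With probability at least $1-C\gamma_n^{1/32}$, we have*
$$\max_{t\le2n}\sup_{R\in\mathcal R(v)}|A_t(R)-tF(R)|\le C\big(\gamma_n^{1/64}+\sqrt{\kappa_n(v)}\big)s_n(v)$$
*for all dyadic $v\le b_n$ with $\kappa_n(v)\le\frac12$.*

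*Proof* We use blocks of length $T:=\lceil\gamma_n^{-1/4}\rceil(T_n+q)$. Choosing a block length by balancing $\beta_k/k$ against entropy, as in (1.2), goes back to Doukhan, Massart and Rio [7].

Set $L_b:=L(b_n)\le L$ and $\zeta:=\gamma_n^{1/2}v/b_n\le1$. By (1.2), we have $n\beta_{T_n+1}<(T_n+1)L_b$ and $T_n^2L_b/n\le T_n\beta_{T_n}\le\gamma_n/b_n$. Together with the monotonicity of $\boldsymbol\beta$, this gives
$$\beta_T\le\gamma_n^{1/4}\frac{TL_b}n,\qquad\frac{T^2b_nL_b}n\le C\gamma_n^{1/2},\qquad v\sum_{k\le2T}\beta_k\le C\zeta.\tag{3.10}$$
Since $aL(a)$ increases with $a$, it follows that
$$Tv\kappa\le C\gamma_n^{1/4}.\tag{3.11}$$

For $|B|\le3^dv$, set $Y_t:=\mathbb P(X_t\in B\mid\mathcal G_{t-q})-F(B)$, so that $|Y_t|\le C_0|B|$. For $1\le r\le2n/T$, set
$$E_r:=\{(r-1)T+1,\dots,rT\},\qquad U_r:=\sum_{t\in E_r}Y_t,\qquad U_r':=\mathbb E(U_r\mid\mathcal G_{(r-2)T}).$$
An incomplete last block contributes at most $CTv\le CTv\kappa s$ to $A_t(B)-tF(B)$, which is admissible by (3.11). It remains to bound the partial sums of the $U_r'$ and of the $U_r-U_r'$.

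*The terms $U'_r$.* By Lemma 3.3, $\sum_r|U_r'|\le CH_v$ for all $B$, where $H_v:=\sum_rh_{(r-2)T,T}$. By Jensen's inequality and (3.10),
$$\begin{aligned}\mathbb EH_v&\le\frac{2n}T\big\{\beta_TvT+\beta_T^{3/4}(vT)^{1/4}\big\}\\&\le2vTL_b+2\gamma_n^{3/16}L_b^{3/4}(nv)^{1/4}\le C\big(\sqrt\zeta+\gamma_n^{3/16}\sqrt\kappa\big)s.\end{aligned}$$
Along dyadic $v$, both $\zeta$ and $\kappa$ vary at least geometrically. Hence $\sum_v\mathbb EH_v/s_n(v)\le C\gamma_n^{3/16}$. Outside probability $C\gamma_n^{1/32}$, we thus have $H_v\le\gamma_n^{1/64}s_n(v)$ for all $v$ considered.

*The terms $U_r-U_r'$.* Set $\rho_i:=\sum_\ell h_{i,\ell}$, where $\ell$ runs over the numbers $q2^j<2T$, $j\ge0$. By (3.10), $\sum_\ell v\ell\beta_\ell\le C\zeta$. In particular, $\beta_\ell^{3/4}\le\beta_\ell^{1/8}\le(C\zeta/(v\ell))^{1/8}$, so that
$$\mathbb E\rho_i\le C\zeta+C\zeta^{1/8}\sum_\ell(v\ell)^{1/8}e^{-cv\ell}\le C\zeta^{1/8}.$$
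For $t\in E_r$ and $i=t-q$, cover $\{t,\dots,rT\}$ by the intervals $[i+\ell,i+2\ell)$. Lemma 3.3 gives $|\mathbb E(Y_t+\dots+Y_{rT}\mid\mathcal G_{t-q})|\le C\rho_{t-q}$. Now $Y_t$ is $\mathcal G_{t-q}$-measurable, and $U_r^2\le2\sum_{t\in E_r}Y_t(Y_t+\dots+Y_{rT})$. Therefore
$$\sum_r\mathbb E(U_r^2\mid\mathcal G_{(r-2)T})\le C|B|\,\Xi,\qquad\Xi:=\sum_r\sum_{t\in E_r}\mathbb E(\rho_{t-q}\mid\mathcal G_{(r-2)T}).$$
The event $\Omega_0:=\{\Xi\le n\zeta^{1/16}\}$ does not depend on $B$, and has probability at least $1-C\zeta^{1/16}$.

Along even $r$, and along odd $r$, the $U_r-U_r'$ are martingale differences bounded by $2C_0T|B|$. As functions of $B$, their partial sums are signed measures bounded in absolute value by $4C_0n|B|$. By Fact 3.1, Lemma 3.1 applies with $\sigma=C\zeta^{1/32}\le C\gamma_n^{1/64}$ and $\tau=T$. With (3.11), it gives the required bound outside probability $C(\zeta^{1/16}+v)$. These probabilities add up over $v$ to at most $C\gamma_n^{1/32}$, since $b_n\le\gamma_n$. □

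*Proof of Theorem 2.1 (i) and (ii)* If $\gamma_n\to0$, Proposition 3.2 shows that $D_n\to0$ in probability, and Theorem 2.2 gives (i).

For (ii), apply Proposition 3.2 at an index $n^*$ which maximizes $b_n$ over $2^{j-1}<n\le2^j$. Every $n$ in this range lies between $n^*/2$ and $2n^*$, and has $b_n\le b_{n^*}$. The maximum of $D_n$ over the range is thus bounded by a deterministic $o(1)$, outside probability $C\gamma_{n^*}^{1/32}=O(j^{-2})$. Hence $D_n\to0$ almost surely. Since $b_n\le\gamma_n$, Theorem 2.2 applies again. □

### 3.6 Proof of Theorem 2.1 (iii)

We perturb $f$ by random signs which stay fixed during random time intervals. The intervals are generated as in the infinite-server model of long-range dependence (see Cox [3]).

**Step 1. Parameters.** Choose $0<\gamma<1$ such that $\gamma_n\ge\gamma$ infinitely often. Along these $n$ we have $T_n\to\infty$, so all $\beta_k$ are positive. Fix disjoint closed cubes $\mathbf I_1,\mathbf I_2,\ldots\subset\mathbf I$. Their diameters tend to $0$.

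Select indices $n_1<n_2<\cdots$ with $\gamma_{n_j}\ge\gamma$, and write $h_j:=b_{n_j}$, $L_j:=L(h_j)$, $t_j:=T_{n_j}$ and $t_0:=0$. We let $n_j$ grow so fast that
$$h_j(t_{j-1}+1)\le\gamma/2,\qquad\beta_{t_j+1}\le\tfrac12\beta_{t_{j-1}+1},$$
and that $\mathbf I_j$ contains disjoint half-open cubes $B_{j,k},B_{j,k}'$, $1\le k\le K_j$, of volume $h_j$, with $\log K_j\ge(1-1/j)L_j$. In particular, $t_j>t_{j-1}$.

Say that $\ell$ is *of type $j$* if $t_{j-1}<\ell\le t_j$. For such $\ell$, set $\pi_\ell:=(\beta_\ell-\beta_{\ell+1})/6$ if $\ell<t_j$, and $\pi_{t_j}:=\beta_{t_j}/6$. For $k$ of type $j$,
$$\sum_{\ell\ge k}\pi_\ell=\frac16\Big(\beta_k+\sum_{i\ge j}\beta_{t_i+1}\Big)\le\frac{\beta_k}2.\tag{3.12}$$
Let $w_j:=\sum_{\ell\text{ of type }j}\ell\pi_\ell$. Summation by parts and (1.2) give
$$w_j\ge\frac16\sum_{k\text{ of type }j}\beta_k\ge\frac\gamma{12h_j},\qquad w_j\ge\frac{t_j\beta_{t_j}}6\ge\frac{t_j^2L_j}{6n_j}.\tag{3.13}$$
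Set $c_*:=\gamma(\min_{\mathbf I}f)^2/12$, and define $\tau_j>0$ by $\tau_j^2h_jw_j=c_*$. By (3.13), $\tau_j\le\min_{\mathbf I}f$.

**Step 2. The sequence.** Declare each interval $E$ of $\ell$ consecutive integers *active* with probability $\pi_\ell/\ell$. If $\ell$ is of type $j$, attach to $E$ symmetric signs $\epsilon_{E,k}$, $k\le K_j$. All these variables are independent, and we call them the *environment*. Say that $E$ *governs* $i$ if it is the only active interval containing $i$.

Given the environment, let the $X_i$ be independent. If $i$ is governed by an interval $E$ of type $j$, the law of $X_i$ is obtained from $F$ by adding
$$\tau_j\sum_k\epsilon_{E,k}(1_{B_{j,k}}-1_{B_{j,k}'})$$
to its density. Otherwise, $X_i$ has law $F$. The sequence is stationary, with marginal $F$ by symmetry. Its conditional laws are at most $2F$, so that (A.1) and (A.2) hold with $q=1$.

Represent $X_i$ as a function of its own independent uniform variable and of the variables attached to the intervals containing $i$. Resample the variables of the intervals containing both $0$ and $k$. This yields a copy of $(X_i)_{i\ge k}$ which is independent of $(X_i)_{i\le0}$. It equals the original unless one of those intervals is active before or after resampling. By (3.12), $\beta(k)\le2\sum_{\ell>k}\pi_\ell\le\beta_k$. The sequence therefore belongs to $\mathcal M(F,\boldsymbol\beta)$.

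**Step 3. Size of the perturbation.** Let $j$ be large, and drop it from the notation. For $E$ of type $j$, let $m_E\le t$ be the number of $i\in[1,n]$ governed by $E$. Set $Q:=\sum_Em_E^2$.

If $E\subset[1,n]$ is active, it governs each of its points with conditional probability at least $\frac12$, by (3.12). Since $t\le n/L\le n/2$, Jensen's inequality gives $\mathbb EQ\ge nw/8$. On the other hand, $Q$ is at most the sum $Q'$ of the squared lengths of the active intervals of type $j$ meeting $[1,n]$. By (3.13),
$$\mathbb EQ'\le2nw,\qquad\operatorname{Var}Q'\le t^2\,\mathbb EQ'\le12(nw)^2/L.$$
By the Paley–Zygmund and Chebyshev inequalities, the event
$$nw/16\le Q\le3nw\tag{3.14}$$
has probability bounded away from $0$.

Condition on a set of active intervals fulfilling (3.14). The sums $S_k:=\sum_Em_E\epsilon_{E,k}$, $k\le K$, are then iid. Given the whole environment, $\Pi_n(B_k)$ has mean $nF(B_k)+\tau hS_k$.

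Fix $0<\theta\le\frac1{10}$, and set $\lambda:=\theta\sqrt{L/Q}$. By (3.13) and (3.14), $\lambda t\le\theta\sqrt{96}\le1$. Hence $\mathbb Ee^{\lambda S_k}\ge e^{\theta^2L/4}$, while $\mathbb Ee^{2\lambda S_k}\le e^{2\theta^2L}$. For large $j$, the Paley–Zygmund inequality gives
$$\mathbb P\big(S_k\ge\theta\sqrt{LQ}/5\big)\ge e^{-2\theta^2L}.$$
With conditional probability tending to $1$, at least $e^{(1-3\theta^2)L}$ indices $k$ therefore satisfy
$$\tau hS_k\ge\theta\sqrt{c_*nhL}/20.\tag{3.15}$$
Since $K\le|\mathbf I|e^L$, Hoeffding's inequality also gives $\max_k|S_k|\le2\sqrt{LQ}$ with conditional probability tending to $1$. In that case, $\max_k\tau h|S_k|=O(\sqrt{nhL})=o(nh)$.

**Step 4. Conclusion.** Condition on an environment with these properties. Apply Proposition 3.1 to the cubes $B_k$ fulfilling (3.15), with $N=1$, $z=1-\theta^2$, $\varepsilon=\theta^2$, and with $(1-3\theta^2)L$ in place of $L$. Take $V=nhf(x_j)$, for a fixed $x_j\in\mathbf I_j$. For large $j$, the hypotheses hold and all groups are regular.

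With conditional probability tending to $1$, the count of one of these cubes thus exceeds its conditional mean by at least $(1-5\theta^2)\sqrt{2VL}$. Let $x\in\mathbf I$ be the lower corner of that cube. By (3.15),
$$\xi_{n;h;x}(\mathbf 1)\ge1-5\theta^2+c_2\theta-o(1),\qquad c_2:=\frac1{20}\Big\{\frac{c_*}{2\max_{\mathbf I}f}\Big\}^{1/2}.$$
For $\theta=\min(1,c_2)/10$, the right side ultimately exceeds $1+c_2\theta/4$. But $g(\mathbf 1)\le1$ for all $g\in\mathbb S_d$. Hence $\Delta(\mathcal F_{n_j;b_{n_j}},\mathbb S_d)\ge c_2\theta/4$ with probability bounded away from $0$. □
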